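# Statistical Mechanics of Time-Domain Voting for an Unlearnable Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-domain ensemble learning combines copies of one student stored at different times. For a simple perceptron learning a nonmonotonic teacher with threshold $a$, Miyoshi and Okada averaged the connection weights of the copies. Such an average is again a simple perceptron, so its error cannot vanish. We determine how far a weighted vote among the same copies can go, for Gaussian inputs in the thermodynamic limit and $a\ne\sqrt{2\ln2}$. With nonnegative voting weights, the error has a positive infimum, which we find exactly. With signed weights, the infimum is zero. For $K$ copies stored at least a fixed interval apart up to time $T$, the least error over all constant learning rates, storage times and weights is of exact order $K^{-1/2}+T^{-\beta}$, where $\beta=|c|/(1+|c|)$ and $c=2e^{-a^2/2}-1$. Under the same conditions, no odd teacher with two or more positive thresholds can be learned. With a time-dependent learning rate, the optimal order $K^{-1/2}$ is reached for every odd teacher that has finitely many thresholds and is correlated with its internal field.

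**Keywords:** ensemble learning, online learning, unlearnable rule, weighted vote, generalization error

## 1. Introduction

In online learning a student sees each example once, and in high dimension its progress is described by a few order parameters [1]. A standard model of a student that is too simple for its task is a simple perceptron trained by a reversed-wedge teacher. Inoue, Nishimori and Kabashima [2] computed the least generalization error of any simple perceptron for this teacher. This floor is positive, and the teacher is therefore called unlearnable. They also found the steady state of perceptron learning, and learning rules that approach the floor.

It is natural to ask whether an ensemble can do better. In the space domain, votes among perceptrons were analyzed by Urbanczik [3] and by Miyoshi, Hara and Okada [4]. However, the majority vote of infinitely many statistically equivalent students acts as one simple perceptron [3]. In the time domain, the voted perceptron of Freund and Schapire [5] gives positive votes to past students, and Miyoshi, Uezu and Okada [6] solved a linear model. Signed combinations of checkpoints have recently been used to reduce shrinkage bias in regression [7].

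Our starting point is the work of Miyoshi and Okada [8], who applied time-domain ensemble learning to the reversed-wedge teacher. They observed numerically that a student with a small learning rate passes close to the teacher's axis, retreats, and then keeps moving in a steady state. They mentioned voting, but analyzed a nonnegative average of connection weights, which remains subject to the floor. Hirama and Hukushima [9] later found that a second student taught by such moving perceptrons can reach the floor transiently. We know of no earlier result in which an ensemble of such students learns this teacher.

In this paper we show that the trajectory studied in [8] already contains a vote that does so. One copy, taken near the closest approach, supplies the sign of the teacher's field. The fraction of steady-state copies that answer $+1$ supplies its magnitude, as in the classical dithering of a one-bit quantizer. Subtracting one from the other produces the reversed wedge. The learning rule is unchanged, no copy has a bias term, and the number of copies does not depend on the dimension.

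Our main result is that this construction has the optimal order of error among all weighted votes, for a constant learning rate and copies at least a fixed interval apart. The same proof shows that such votes cannot learn a teacher with one more threshold. We also find the exact limit for nonnegative weights, and the optimal order for a time-dependent learning rate. Throughout, inputs are Gaussian, the thermodynamic limit is taken first, and the teacher's output is correlated with its field.

## 2. Model

The teacher $\boldsymbol B$ and the initial student $\boldsymbol J^0$ have $N$ independent $\mathcal N(0,1)$ components each. The inputs $\boldsymbol x^m$ have independent $\mathcal N(0,1/N)$ components. The teacher answers $g(v)$, where $v=\boldsymbol B\cdot\boldsymbol x$. The function $g$ is odd, takes the values $\pm1$, and changes sign on $(0,\infty)$ exactly at the thresholds $a_1<\dots<a_n$, with $n\ge1$. The model of [8] is the case $n=1$,
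$$g(v)=\operatorname{sgn}\big((v-a)v(v+a)\big).\tag{1}$$
The student follows the perceptron rule
$$\boldsymbol J^{m+1}=\boldsymbol J^m+\tfrac{\eta}{2}\big(g(v^m)-\operatorname{sgn}(\boldsymbol J^m\cdot\boldsymbol x^m)\big)\boldsymbol x^m .\tag{2}$$

As in [8], the copy stored at time $t=m/N$ is called a *brother*. Its output on a new input is denoted by $X_t$. A *vote* answers the sign of
$$S=\sum_{k=1}^K C_kX_{t_k},\qquad C_k\in\mathbb R,\tag{3}$$
and tosses a fair coin if $S=0$. We fix any $\Delta>0$ and call the vote *spaced* if $t_{k+1}-t_k\ge\Delta$ for all $k$. The learning rate, times and weights may be tuned to $g$, but not to $\boldsymbol B$.

**Constant Case.** The learning rate $\eta>0$ is constant, as in [8]. We write $\epsilon^*(K,T)$ for the infimum of the generalization error over $\eta$ and over all spaced votes with at most $K$ brothers in $[0,T]$.

**Scheduled Case.** The learning rate is a positive, piecewise continuous function of $t$. Among the theorems, only Theorem 4 concerns this case.

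Define
$$c=\int_0^\infty g(v)\,v\,e^{-v^2/2}dv\in(-1,1),\qquad \beta=\frac{|c|}{1+|c|}<\frac12 .$$
For the teacher (1), $c=2e^{-a^2/2}-1$, which vanishes at $a_C=\sqrt{2\ln2}$. If $c=0$, Eq. (7) below shows that the student stays orthogonal to $\boldsymbol B$, so every vote has error $1/2$. We therefore assume $c\ne0$. Replacing $(\boldsymbol B,g)$ by $(-\boldsymbol B,-g)$ does not change the teacher's answers, so **in all proofs we take $c>0$.**

We write $A\lesssim A'$ if $A\le MA'$ for a constant $M$, and $A\asymp A'$ if this holds in both directions. Constants depend only on $g$ and $\Delta$ unless stated otherwise. The standard Gaussian density is $\varphi$, and
$$H(u)=\int_u^\infty\varphi(x)dx,\qquad \psi(u)=1-2H(u).$$

## 3. Theory

### 3.1 Generalization error

Put $L=\sqrt{2\pi}/\eta$ and $\boldsymbol j_t=L\boldsymbol J^{\lfloor tN\rfloor}/\sqrt N$. Let $r_t$ be the component of $\boldsymbol j_t$ along $\boldsymbol B$, and let $y_t$ be the length of its orthogonal part. We also use
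$$l=\sqrt{r^2+y^2},\qquad R=r/l,\qquad \kappa=r/y .$$
As $N\to\infty$, a new input gives
$$X_t=\operatorname{sgn}(\kappa_tv+z_t).\tag{4}$$
Here $v$ is standard Gaussian, and the $z_t$ are jointly Gaussian, standard, and independent of $v$. Their correlation $\rho_{t,t'}$ is the direction cosine between the orthogonal parts.

Write $P_v$ and $\langle\cdot\rangle_v$ for probability and mean given $v$. Then $\langle X_t\rangle_v=\psi(\kappa_tv)$, and the generalization error is
$$\epsilon_g=\int\varphi(v)e(v)\,dv,\qquad e(v)=P_v\big(g(v)S<0\big)+\tfrac12P_v(S=0).\tag{5}$$
A single brother has error $D(\kappa)/\pi$, where
$$D(\kappa)=\operatorname{arccot}\kappa+2\pi\int_{\{v>0,\ g(v)=-1\}}\varphi(v)\psi(\kappa v)\,dv .\tag{6}$$
Thus $d_0\le D\le\pi$ on $[0,\infty)$ for a constant $d_0>0$. Both $\kappa\operatorname{arccot}\kappa$ and the integral in (6) are increasing, so $G(\kappa)=\kappa^2D(\kappa)$ satisfies $G'>0$ on $(0,\infty)$.

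Two estimates do not depend on the dynamics.

**Lemma 1.** *Any rule, possibly randomized, that uses only the outputs of $K$ brothers has $\epsilon_g\gtrsim K^{-1/2}$.*

*Proof.* The variable $v$ and the $K$ fields in (4) are linear functions of a standard Gaussian vector $\xi\in\mathbb R^d$, with $d=K+1$ and $\xi_1=v$. Put $\lambda=1+h$ with $h=h_0/\sqrt d$. Choose the constant $h_0\le1$ so that $a_1$ is the only threshold in $[a_1/\lambda,\lambda a_1]$. The set
$$\Omega=\{a_1/\lambda<\xi_1<a_1,\ \ \xi_2^2+\dots+\xi_d^2\le d\}$$
has probability $\gtrsim h$ and is disjoint from $\lambda\Omega$.

For $\xi\in\Omega$, the brothers give the same outputs at $\xi$ and $\lambda\xi$, while the teacher gives opposite ones. The error probabilities at these two points therefore sum to one. Including the Jacobian, the logarithm of the ratio of the densities at $\lambda\xi$ and $\xi$ is
$$d\ln\lambda-\tfrac12(\lambda^2-1)|\xi|^2\ \ge\ -dh^2-\tfrac32a_1^2 .$$
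This is bounded below, so $\epsilon_g\gtrsim P(\Omega)\gtrsim K^{-1/2}$. ∎

**Lemma 2.** *Suppose that $S=w_0(X_t-\operatorname{sgn}v)+F(v)+Y$ and that, for almost every $v$,*
$$\langle Y^2\rangle_v\lesssim 1/K,\qquad g(v)F(v)\gtrsim\min\big(1,\min_i\big||v|-a_i\big|\big).$$
*Then $\epsilon_g\lesssim K^{-1/2}+1/\kappa_t$.*

*Proof.* The event $X_t\neq\operatorname{sgn}v$ has probability $\pi^{-1}\operatorname{arccot}\kappa_t\le1/\kappa_t$. Outside it, an error requires $|Y|\ge|F(v)|$. By Chebyshev's inequality, this has probability $\lesssim\min(1,1/(KF(v)^2))$ given $v$. The Gaussian integral of this bound is $\lesssim K^{-1/2}$. ∎

### 3.2 Differential equations and the trajectory of the student

In one step of (2), the mean increment of $\boldsymbol j$ is $(c\boldsymbol B/\|\boldsymbol B\|-\boldsymbol j/l)/N$ to leading order, and its mean square is $2D/N$. This gives the equations of [8] in our variables:
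$$\dot r=c-R,\qquad \frac{d(y^2)}{dt}=-\frac{2y^2}{l}+2D(\kappa),\qquad \frac{\partial (y_{t'}\rho_{t,t'})}{\partial t'}=-\frac{y_{t'}\rho_{t,t'}}{l_{t'}}\quad(t'\ge t),\tag{7}$$
with $r_0=0$ and $y_0=L$.

The one-step increments of the order parameters have second moments $O(N^{-2})$, and the right-hand sides are smooth for $y>0$. Doob's and Gronwall's inequalities therefore give convergence in probability to (7) on bounded time intervals. Hence (5) is the limit in probability of the error at finite $N$.

Define a new clock by $\sigma_0=0$ and $\dot\sigma=D/y^2$. Equation (7) gives $\rho_{t,t'}=e^{-|\sigma_t-\sigma_{t'}|}$. We may thus take
$$z_t=Z(\sigma_t),$$
where $Z$ is the stationary Ornstein–Uhlenbeck process on $\mathbb R$ with covariance $e^{-|s-s'|}$.

Put $p=y^2/l$ and $\vartheta=\operatorname{arsinh}\kappa$, so that $y=p\cosh\vartheta$ and $l=p(1+\kappa^2)$. Direct differentiation gives
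$$\dot\kappa=\frac cy-\frac{\kappa D}{y^2},\qquad \dot l=cR-1+\frac Dl,\qquad \dot\sigma=\frac{D}{pl},\tag{8}$$
$$l\dot p=-(1+cR)p+(1+R^2)D,\qquad \frac{d}{dt}(\vartheta+c\ln y)=(c-R)\dot\sigma .\tag{9}$$
We have $r>0$ for $t>0$, and (9) gives $y\ge p\ge\min(L,d_0/2)$. Also $\dot r\le1$ and $d(y^2)/dt\le2\pi$. The solution therefore exists for all time. Without the term $D$, the trajectory would be a classical pursuit curve, with first integral $\vartheta+c\ln y$.

**Lemma 3.** *Let $\kappa_*=c/\sqrt{1-c^2}$. There are constants $L_0,\gamma>0$ and, for every $L>0$, a time $t_{\rm s}\lesssim1+L$ such that:*

*(a) For $t\ge t_{\rm s}$, we have $|\kappa_t-\kappa_*|\lesssim e^{-\gamma(t-t_{\rm s})}$, $\kappa_t\asymp1$ and $\dot\sigma_t\asymp1$.*

*If $L\ge L_0$, there is also a time $t_{\rm p}\in[L/2,t_{\rm s}]$ such that:*

*(b) $\sigma_{t_{\rm p}}\le\frac12$, $\kappa_{t_{\rm p}}\asymp L^\beta$, $\kappa_t\lesssim L^\beta$ for $t\le t_{\rm p}$, and $t_{\rm s}-t_{\rm p}\lesssim L^{2\beta}$.*

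*(c) $\kappa_t\gtrsim1+\sigma_{t_{\rm s}}-\sigma_t$ for $t_{\rm p}\le t\le t_{\rm s}$.*

*Proof.* Put $\bar l=8\pi/(1-c)$. By (8), $\dot l\ge-1$ always, and $\dot l\le-(1-c)/2$ when $l\ge\bar l$. In particular, the region $l\le\bar l$ is never left.

*Large $L$.* While $p\ge4\pi$, Eq. (9) gives $l\dot p\le-p/2$. Since $l\le L$, there is a first time $t_{\rm p}$ at which $p=4\pi$, and
$$\sigma_{t_{\rm p}}\le\int_{4\pi}^\infty\frac{2\pi}{p^2}\,dp=\frac12 .$$
On $[0,t_{\rm p}]$, the second identity in (9) now gives $e^\vartheta\asymp(L/y)^c$. As $y\asymp pe^\vartheta$, this means
$$e^\vartheta\asymp(L/p)^\beta .$$
Hence $\kappa_t\lesssim L^\beta$ on this interval, $\kappa_{t_{\rm p}}\asymp L^\beta$ and $l_{t_{\rm p}}\asymp L^{2\beta}$.

Choose $L_0$ so that $\bar l<l_{t_{\rm p}}\le L/2$ for $L\ge L_0$. Then $t_{\rm p}\ge L/2$. Let $t_{\rm s}$ be the first time at which $l=\bar l$. Then $t_{\rm p}<t_{\rm s}\lesssim L$ and $t_{\rm s}-t_{\rm p}\lesssim l_{t_{\rm p}}$. This proves (b).

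After $t_{\rm p}$, Eq. (9) keeps $p$ in $[d_0/2,4\pi]$. On $[t_{\rm p},t_{\rm s}]$ we thus have $\kappa^2=l/p-1\ge l/\bar l\ge1$, and
$$\sigma_{t_{\rm s}}-\sigma_t\lesssim\int_t^{t_{\rm s}}\frac{dt'}{l_{t'}}\lesssim\ln(l_t/\bar l)\le2\ln\kappa_t .$$
This proves (c). It also shows that, at time $t_{\rm s}$, the point $(r,\kappa)$ lies in a compact subset of $(0,\infty)^2$ that is independent of $L$.

*The case $L<L_0$.* Take $t_{\rm s}=1$. From $2d_0-2y\le d(y^2)/dt\le2\pi$ we get $y\asymp1$ on $[\frac12,1]$. From $c-r/y\le\dot r\le1$ we then get $r_1\asymp1$. So $(r,\kappa)$ again lies in a fixed compact set at time $t_{\rm s}$.

*Convergence.* In the coordinates $(r,\kappa)$,
$$\dot r=c-R(\kappa),\qquad \dot\kappa=\frac{\kappa}{r^2}\big(cr-G(\kappa)\big),\qquad R(\kappa)=\frac{\kappa}{\sqrt{1+\kappa^2}}.$$
The only fixed point is $(r_*,\kappa_*)$, where $cr_*=G(\kappa_*)$. The function
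$$V=\int_{\kappa_*}^{\kappa}\frac{R(u)-c}{u}\,du+c\int_{r_*}^{r}\frac{u-r_*}{u^2}\,du$$
has compact sublevel sets in $(0,\infty)^2$, and
$$\dot V=-\frac{(R(\kappa)-c)\,(G(\kappa)-G(\kappa_*))}{r^2}\le0 .$$
Equality requires $\kappa=\kappa_*$, and a trajectory can stay there only if $r=r_*$. By LaSalle's principle, every trajectory converges to the fixed point. The Jacobian there has trace $-\kappa G'/r^2<0$ and determinant $c\kappa R'/r^2>0$. Convergence is therefore exponential, uniformly on compact sets of starting points. This proves (a). ∎

### 3.3 Response of a vote to the teacher's field

We use three standard facts about Gaussian measures [10].

- An $M$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with parameter $M$.
- For a continuous Gaussian process with nonnegative covariance, the probability of staying above several barriers is at least the product of the separate probabilities (Slepian's inequality).
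- On $[0,b]$, the law of $Z+vh$ has density $\exp(vI-v^2\|h\|^2/2)$ with respect to that of $Z$ (the Cameron–Martin formula). Here $h$ is absolutely continuous, $I\sim\mathcal N(0,\|h\|^2)$ under the law of $Z$, and
$$\|h\|^2=h(0)^2+\tfrac12\int_0^b(h'+h)^2ds .$$

**Lemma 4.** *Let $s_1<\dots<s_K$ have gaps at least $\delta>0$, and put $W=\sum_kC_k\operatorname{sgn}(\theta_k+Z(s_k))$ and $U=W-\langle W\rangle$.*

*(a) $\langle U^4\rangle\lesssim(\sum_kC_k^2)^2$, with a constant depending only on $\delta$.*

*(b) If all $\theta_k$ equal $\theta\in[-M,M]$, then $P(U\ge0)\gtrsim1$ and $P(U\le0)\gtrsim1$, with constants depending only on $\delta$ and $M$.*

*Proof.* The covariance matrix of the $Z(s_k)$ has row sums at most $\coth(\delta/2)$. With $\rho_k=e^{-(s_{k+1}-s_k)}$, its inverse has the quadratic form
$$u_1^2+\sum_k\frac{(u_{k+1}-\rho_ku_k)^2}{1-\rho_k^2}\le\frac{4|u|^2}{1-e^{-2\delta}} .$$
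Its eigenvalues thus lie in $[\lambda,1/\lambda]$ for some $\lambda=\lambda(\delta)>0$.

We can therefore write $Z(s_k)=Z'_k+\sqrt\lambda\,\xi_k$, where $Z'$ is Gaussian and the $\xi_k$ are standard Gaussians, independent of each other and of $Z'$. Given $Z'$, the sum $W$ has independent bounded terms, so Hoeffding's inequality applies. Its conditional mean $\sum_kC_k\psi((\theta_k+Z_k')/\sqrt\lambda)$ is Lipschitz in $Z'$ with constant $\lesssim(\sum C_k^2)^{1/2}$, so Gaussian concentration applies. Together these prove (a).

For (b), we may assume that some $C_k\ne0$. Put $W_1=\sum_kC_kZ(s_k)$. Gaussian integration by parts gives $\operatorname{Cov}(W,W_1)=\psi'(\theta)\operatorname{Var}W_1$. Hence
$$\langle U^2\rangle\ge\psi'(\theta)^2\lambda\sum_kC_k^2 .$$
Since $U$ is centered, the Cauchy–Schwarz and Hölder inequalities give
$$P(\pm U>0)\ge\frac{\langle|U|\rangle^2}{4\langle U^2\rangle}\ge\frac{\langle U^2\rangle^2}{4\langle U^4\rangle}\gtrsim1 .\qquad∎$$

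Consider the mean output $\bar X=K^{-1}\sum_{k=1}^KX_{t_{\rm s}+k\Delta}$ of $K$ steady-state brothers. Lemma 4(a) bounds its variance. Lemma 3(a) bounds its bias, because $|\psi(\kappa v)-\psi(\kappa_*v)|\lesssim|\kappa-\kappa_*|$ uniformly in $v$ when $\kappa\asymp1$. Thus
$$\big\langle(\bar X-\psi(\kappa_*v))^2\big\rangle_v\lesssim1/K\quad\text{for all }v.\tag{10}$$

The next lemma is the key to the lower bounds. It says that a vote can switch its answer reliably in only one direction, however large or irregular its weights are. Call a pair $v<v'$ *admissible* if
$$\tfrac12a_1\le v<v'\le a_n+1\qquad\text{or}\qquad -v=v'\le(1+L)^{-\beta}.$$

**Lemma 5.** *For every constant learning rate and every spaced vote $S$, there is a sign $\chi\in\{\pm1\}$ such that all admissible pairs satisfy*
$$P_v(\chi S\le0)+P_{v'}(\chi S\ge0)\gtrsim1 .\tag{11}$$

*Proof.* Since the vote is spaced, there is $\tau\in[t_{\rm s},t_{\rm s}+\Delta]$ such that $(\tau,\tau+\Delta)$ contains no brother. By Lemma 3(a), all of Lemma 3 holds with $\tau$ in place of $t_{\rm s}$, after a change of constants.

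Call a brother *early* if $t_k\le\tau$, and *late* otherwise. Let $w$ be the sum of the late weights. Replacing $S$ by $-S$ if necessary, we assume $w\ge0$ and prove (11) with $\chi=1$.

*Step 1: the early outputs cannot separate $v$ from $v'$.* Let $\mu_v$ be the law of the vector $\omega$ of early outputs, given $v$. We claim that
$$\sum_\omega\min\big(\mu_v(\omega),\mu_{v'}(\omega)\big)\gtrsim1.\tag{12}$$

We use the following consequence of the Cameron–Martin formula on $[0,\sigma_\tau]$. Suppose that $|v|\|h\|\lesssim1$, $|v'|\|h\|\lesssim1$, and $P(Z\in\mathcal E)\gtrsim1$ for a set of paths $\mathcal E$. Then the laws of $Z+vh$ and $Z+v'h$ have a common part of mass $\gtrsim1$ carried by $\mathcal E$. Indeed, both densities are $\gtrsim1$ on $\mathcal E\cap\{|I|\le M\|h\|\}$, which has probability $\gtrsim1$ for a large constant $M$.

Regard $\kappa$ as a function of $s=\sigma_t$. By (8),
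$$\frac12\Big(\frac{d\kappa}{ds}+\kappa\Big)^2ds=\frac{c^2}{2D}\,dt\lesssim dt.\tag{13}$$
There are three cases.

(i) Let $L<L_0$. Take $h=\kappa$ and let $\mathcal E$ be the set of all paths. By (13), $\|h\|^2\lesssim\tau\lesssim1$, and (12) follows.

(ii) Let $L\ge L_0$ and $-v=v'\le L^{-\beta}$. Let $h$ equal $\kappa_{t_{\rm p}}$ on $[0,\sigma_{t_{\rm p}}]$ and equal $\kappa$ afterwards. By (13) and Lemma 3(b),
$$\|h\|^2\lesssim\kappa_{t_{\rm p}}^2+\tau-t_{\rm p}\lesssim L^{2\beta},$$
and $|v(h-\kappa)|\le M_0$ for a constant $M_0$. Let $\mathcal E$ be the set of paths that exceed $M_0$ on $[0,\sigma_{t_{\rm p}}]$. It has probability $\gtrsim1$ because $\sigma_{t_{\rm p}}\le\frac12$. When $Z+vh\in\mathcal E$, the paths $Z+vh$ and $Z+v\kappa$ have the same sign everywhere. The same holds for $v'$, so (12) follows.

(iii) Let $L\ge L_0$ and $v,v'\ge a_1/2$. For a small constant $\gamma'>0$, consider the event
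$$Z\ge1\ \text{ on }[0,\tfrac12],\qquad Z(s)\ge-\gamma'(1+\sigma_\tau-s)\ \text{ for all }s\le\sigma_\tau .$$
By Lemma 3(b) and (c), all early outputs equal $+1$ on this event, for both $v$ and $v'$.

The supremum of $|Z|$ on a unit interval has Gaussian tails. By a union bound, the part of the second condition with $s\le\sigma_\tau-M$ has probability at least $\frac12$ for a large constant $M$. Its remaining part and the first condition concern intervals of fixed length, so each has probability $\gtrsim1$. Slepian's inequality shows that the whole event has probability $\gtrsim1$. This proves (12).

Since $Z(\sigma_\tau)$ is standard Gaussian, there is a constant $M_1$ such that (12) also holds with $\mu_v$ replaced by
$$\tilde\mu_v(\omega)=P_v\big(\text{early outputs}=\omega,\ |Z(\sigma_\tau)|\le M_1\big).$$

*Step 2: the late sum falls on either side of its steady mean.* Let $W$ be the late part of $S$. Condition on the path of $Z$ up to $\sigma_\tau$, with $|Z(\sigma_\tau)|\le M_1$. Let $\mathsf P$ be the conditional law of the late fields $\kappa_{t_k}v+Z(\sigma_{t_k})$. Let $\mathsf Q$ be the unconditioned law of $\kappa_*v+Z(\sigma_{t_k})$ at the same times.

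Both are laws of Gaussian Markov chains. All gaps in $\sigma$, including the gap after $\sigma_\tau$, are $\gtrsim1$. Consequently, the first marginals have bounded means and variances $\asymp1$. The later transitions have equal variances $\asymp1$ under the two laws, and their means differ by $\lesssim e^{-\gamma(t_k-\tau)}$. These differences are square-summable because the vote is spaced. The chain rule for relative entropy gives $\mathrm{KL}(\mathsf Q\|\mathsf P)\lesssim1$.

Under $\mathsf Q$, Lemma 4(b) shows that each of the events
$$W\le w\,\psi(\kappa_*v),\qquad W\ge w\,\psi(\kappa_*v)\tag{14}$$
has probability $\gtrsim1$. For any event $E$,
$$\mathsf Q(E)\ln\frac1{\mathsf P(E)}\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\ln2 .$$
Hence both events in (14) have probability $\gtrsim1$ under $\mathsf P$. The same holds for $v'$. If there is no late brother, this step is trivial.

*Step 3.* Let $b(\omega)$ be the early part of $S$. Since $w\ge0$ and $\psi$ is increasing, every $\omega$ satisfies
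$$b(\omega)+w\psi(\kappa_*v)\le0\qquad\text{or}\qquad b(\omega)+w\psi(\kappa_*v')\ge0 .$$
By Step 2, in the first case $\omega$ contributes $\gtrsim\tilde\mu_v(\omega)$ to $P_v(S\le0)$. In the second case it contributes $\gtrsim\tilde\mu_{v'}(\omega)$ to $P_{v'}(S\ge0)$. Summing over $\omega$ and using Step 1 gives (11). ∎

## 4. Results and Discussion

We begin with the model of [8].

**Theorem 1.** *For the teacher (1) with $a\ne a_C$, a constant learning rate and spaced votes,*
$$\epsilon^*(K,T)\asymp K^{-1/2}+T^{-\beta}\qquad(K,T\ge1).$$
*If instead $\eta$ is prescribed and $K,T$ are unrestricted, the infimum of $\epsilon_g$ over spaced votes is $\asymp\min(1,\eta)^\beta$.*

*Proof.* *Upper bound.* Let $L\ge L_0$, and let $g_\infty$ be the value of $g$ on $(a,\infty)$. Let $\bar X$ be the mean output of $K'$ steady-state brothers, as in (10). Use the vote
$$S=g_\infty\big(\bar X-\psi(\kappa_*a)\,X_{t_{\rm p}}\big).\tag{15}$$
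Lemma 2 applies with $F(v)=g_\infty\big(\psi(\kappa_*v)-\psi(\kappa_*a)\operatorname{sgn}v\big)$. By Lemma 3(b),
$$\epsilon_g\lesssim K'^{-1/2}+L^{-\beta}.$$
Letting $K'\to\infty$ gives the upper bound for prescribed $\eta$.

For the bound on $\epsilon^*$, take $L$ to be a small constant multiple of $T$, so that $t_{\rm s}\le T/2$. Take $K'=\min(K-1,\lfloor T/(2\Delta)\rfloor)$, and note that $T^{-1/2}\le T^{-\beta}$. In the omitted cases ($K=1$, bounded $T$, or prescribed $L<L_0$), the claimed upper bound is of order one and is trivial.

*Lower bound.* Take $\chi$ from Lemma 5. If an admissible pair satisfies $\chi g(v)=1$ and $\chi g(v')=-1$, then (5) and (11) give
$$e(v)+e(v')\gtrsim1.\tag{16}$$
The jumps of $g$ at $0$ and at $a$ have opposite directions, so $\chi g$ jumps downward at one of them.

If it does so at $a$, integrate (16) over the pairs $(a-x,a+x)$ with $0<x<\min(a/2,1)$. This gives $\epsilon_g\gtrsim1$. If it does so at $0$, integrate over the pairs $(-x,x)$ with $0<x<\min(a,(1+L)^{-\beta})$. In either case,
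$$\epsilon_g\gtrsim(1+L)^{-\beta}.$$
This proves the statement for prescribed $\eta$. It also gives $\epsilon_g\gtrsim T^{-\beta}$ when $L\le\max(L_0,4T)$.

Suppose now that $L>\max(L_0,4T)$. Every brother has $t\le L/4<t_{\rm p}$, so $\sigma_t\le\frac12$. Moreover $r_t\le L/4$ and $l_t\ge3L/4$, so $\kappa_t\le1$. Consider the event that $|v|\le1$ and $Z>1$ on $[0,\frac12]$, which has a fixed positive probability. On this event all brothers answer $+1$, whereas $g(v)$ is a fair coin. Hence $\epsilon_g\gtrsim1$.

Finally, Lemma 1 supplies the term $K^{-1/2}$. ∎

The numerical work in [8] uses $a=2$. There every average of connection weights has error at least $2H(2)\simeq0.0455$ [2], whereas the vote (15) has vanishing error, with $\beta\simeq0.422$. In this case the vote has a simple description. It follows the brother stored at $t_{\rm p}$, unless more than about $98.35\%$ of the steady-state brothers agree with that brother, in which case it gives the opposite answer.

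The reversed wedge has the largest number of thresholds that such votes can learn.

**Theorem 2.** *If $n\ge2$, every spaced vote with a constant learning rate has $\epsilon_g\gtrsim1$, uniformly in $\eta$, $K$, the times and the weights.*

*Proof.* The function $\chi g$ jumps downward at $a_1$ or at $a_2$. Integrate (16) over symmetric pairs in a fixed small neighborhood of that threshold. ∎

Negative weights are essential in Theorem 1. The condition $C_k\ge0$, which is imposed in [8] and holds for the voted perceptron [5], leads to the following exact limit.

**Theorem 3.** *For the teacher (1), the infimum of $\epsilon_g$ over all constant learning rates and all votes with $C_k\ge0$, spaced or not, is*
$$\tfrac12-H(a)\quad\text{if }a<a_C,\qquad\qquad 2H(a)\quad\text{if }a>a_C .$$

*Proof.* Let $q(v)$ be the probability that the vote answers $+1$, given $v$. All $\kappa_t$ and $C_k$ are nonnegative, so $q$ is nondecreasing by (4). By symmetry $q(-v)=1-q(v)$, and hence $q\ge\frac12$ on $(0,\infty)$.

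If $a<a_C$, the teacher answers $-1$ on $(0,a)$. Therefore
$$\epsilon_g\ge2\int_0^a\varphi(v)q(v)\,dv\ge\tfrac12-H(a).$$
Now take $S=\bar X+\psi(\kappa_*a)X_0$, where $X_0$ is the output of the untrained student. By (10), as $K\to\infty$ this vote answers $\operatorname{sgn}v$ for $|v|>a$. For $|v|<a$ it answers $X_0$, which is a fair coin independent of $v$. Its error thus tends to $\frac12-H(a)$.

If $a>a_C$, then in the orientation $c>0$ the teacher answers $+1$ on $(0,a)$ and $-1$ on $(a,\infty)$. Since $H(a)<\frac14$,
$$\epsilon_g\ge(1-2H(a))(1-q(a))+2H(a)q(a)\ge2H(a).$$
The single brother $X_{t_{\rm p}}$ approaches this value as $\eta\to0$. ∎

Thus, for $a<a_C$, the single negative weight in (15) lowers the infimum from $\frac12-H(a)$ to zero.

The obstacles in Theorems 1 and 2 arise because all constant learning rates lead to the same steady value $\kappa_*$. A schedule removes them.

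**Theorem 4.** *Let $n\ge1$ and $c\neq0$. For every $K$ there are a learning-rate schedule and a spaced vote of at most $K$ brothers, all stored by a time $T\lesssim K$, such that $\epsilon_g\lesssim K^{-1/2}$. No schedule and no rule for combining $K$ outputs achieves a smaller order.*

*Proof.* The last statement is Lemma 1. Let $\boldsymbol J_\perp$ be the part of the student orthogonal to $\boldsymbol B$, and put $\zeta=\eta(t)\sqrt N/(\sqrt{2\pi}\,\|\boldsymbol J_\perp\|)$. The derivation of §3.2 gives
$$\dot\kappa=c\zeta-\kappa D\zeta^2,\qquad\dot\sigma=D\zeta^2,\qquad\frac{d}{dt}\ln\|\boldsymbol J_\perp\|=-\frac{\zeta}{\sqrt{1+\kappa^2}}+D\zeta^2,$$
again with $z_t=Z(\sigma_t)$. By the last equation, every bounded, positive, piecewise continuous function $\zeta(t)$ is realized by a deterministic schedule.

We use two choices of $\zeta$. The choice $\zeta=c/(2\pi(1+\kappa))$ gives $d(1+\kappa)^2/dt\ge c^2/(2\pi)$. The choice $\zeta=c/(\kappa D)$ holds $\kappa$ fixed while $\sigma$ grows at a constant speed.

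We may assume $K>n$. Raise $\kappa$ successively to $1,2,\dots,n$. Hold it at each value $i$ while storing $\lfloor(K-1)/n\rfloor$ brothers at intervals $\Delta$, and call their mean output $\bar X^{(i)}$. Then raise $\kappa$ for a further time $K+\Delta$ and store one last brother $X_T$. We have $T\lesssim K$ and $\kappa_T\gtrsim\sqrt K$.

Choose $(w_0,\dots,w_n)\ne0$ such that
$$F(v)=w_0\operatorname{sgn}v+\sum_{i=1}^nw_i\psi(iv)$$
vanishes at $a_1,\dots,a_n$. On $(0,\infty)$, the derivative $F'$ is a nonzero combination of the $n$ functions $e^{-i^2v^2/2}$. By Descartes' rule of signs, it has at most $n-1$ zeros there. Rolle's theorem places one in each interval $(a_i,a_{i+1})$, so there are no others.

It follows that the $a_i$ are simple zeros of $F$ and are its only positive zeros. Also, $F$ is strictly monotone on $(0,a_1]$ and on $[a_n,\infty)$. After a possible overall change of sign, $F$ thus satisfies the hypothesis of Lemma 2. Apply that lemma to $S=w_0X_T+\sum_iw_i\bar X^{(i)}$, using Lemma 4(a) for the variance. ∎

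We note two limits on the scope of the lower bounds. First, the term $T^{-\beta}$ and Theorem 2 concern weighted votes. They do not reflect a lack of information in the outputs: by (10) and Chebyshev's inequality, the nonlinear readout $g(\psi^{-1}(\bar X)/\kappa_*)$ has error $\lesssim K^{-1/2}$ for every $n$. Second, our proof of Lemma 5 needs the spacing $\Delta>0$. Any fixed $\Delta$ is allowed, but we have not proved that the constants stay bounded as $\Delta\to0$. Lemma 1 and Theorem 3 need no spacing.

## 5. Conclusion

We have determined how far weighted voting improves time-domain ensemble learning for a nonmonotonic teacher with $a\ne a_C$, with Gaussian inputs in the thermodynamic limit. Nonnegative votes stop at the error $\frac12-H(a)$ or $2H(a)$. Signed votes learn the teacher, although no single brother and no average of connection weights can do so.

For a constant learning rate and brothers at least a fixed interval apart, the optimal error is of order $K^{-1/2}+T^{-\beta}$. Under the same conditions, a second threshold makes learning impossible. Both limits follow from the fact that such a vote can switch reliably in only one direction. With a scheduled learning rate, every odd teacher with finitely many thresholds and $c\ne0$ is learned with error of order $K^{-1/2}$.
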